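# The Limits of Linear Signaling Through the Plant: Worst-Case Bounds for Implicit Communication in LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gündüz recently proposed a linear scheme by which a leader conveys a private Gaussian target to a follower through a plant that both control and perfectly observe. We determine how much can be gained, in the worst case, over this and every other linear scheme. Costs are measured in excess of the cost under explicit communication, in units of the least cost of a signal as strong as the process noise. If the best linear policy has excess cost $L$, then every policy has excess cost at least $\log(1+L)$, and this is tight up to an additive absolute constant. For fixed state dimension $d$, leader input rank $r$ and horizon $n$, the least possible excess cost is $L^{1/p}$ for large $L$, up to a logarithmic factor. Here $p=r(n-1)+1$ if $r(n-1)<d$, and $p=r(n-1)$ otherwise. In particular, linear policies can lose an unbounded factor on a scalar plant in three steps. In contrast, for scalar plants with positive input weights and a feedforward gain of nonincreasing magnitude, the Chen–Gündüz scheme with suitable powers and signs is exactly optimal.

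## I. Introduction

A leader and a follower steer a linear plant toward a target that only the leader knows. Both see the state, but they cannot exchange messages. Chen and Gündüz [1] showed that the leader can nevertheless convey the target by running the Elias feedback scheme through the plant. They optimized the signaling power and compared the result numerically with the cost under explicit communication. That cost is their only lower bound, and it charges nothing for signaling. *How much of the remaining gap could a better policy remove?*

There is reason to expect little improvement. The source and the noise are Gaussian and the feedback is perfect, and for a scalar source the Elias scheme then meets the rate–distortion bound exactly. However, the leader is also a controller. Even without signaling, its later inputs reveal the leading digits of the target, so an earlier signal should carry only the other digits. No linear signal can do this.

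Let $\Delta^*$ and $\Delta^{\rm lin}$ be the least excess costs over all policies and over linear policies, in the units defined in Section III. We prove the following.

1. Every instance satisfies $\Delta^*\ge\log(1+\Delta^{\rm lin})$. Over all dimensions and horizons, this is tight up to an additive constant.
2. For each dimension, input rank and horizon, $\Delta^{\rm lin}\le(11\max\{1,\Delta^*\})^p$, with $p$ as in the abstract, and the exponent cannot be lowered. Already for scalar plants with $n=3$, the ratio of the best linear total cost to the optimal total cost is unbounded.
3. For scalar plants with positive input weights and a feedforward gain of nonincreasing magnitude, no policy improves on the scheme of [1] with optimized powers and signs.
4. For each fixed plant, we find the exact small-noise exponent of the excess cost that remains after subtracting the follower's unavoidable first-step loss. Under a rank condition, linear policies miss this exponent.

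Section II reviews earlier work, and Section III states the problem and the main theorem. Section IV proves the lower bounds. Sections V and VI give the matching constructions and the results for particular plants. The lemmas are proved in the Appendix.

## II. Related Work

The scheme of [1] combines the implicit channel of [2] with the Elias scheme [3], [4]. Bansal and Başar [5] proved linear designs optimal for first-order plants with a separate measurement channel with feedback, and gave higher-order counterexamples. Theorem 4 adapts the information-theoretic method behind such results to a signal that is also a control input. Linear codes are also suboptimal in general over MIMO feedback channels [6], so some loss in the vector case is to be expected. Our subject is its size.

Nonlinear signaling goes back to Witsenhausen [7]. For his problem, Mitter and Sahai [8] proved an unbounded gap, and Grover, Park and Sahai [9] found the optimum within a constant factor. Recent work treats linear optimality [10] and a multistage extension [11]. In these problems, one controller can quantize the variable that a later controller must estimate, whereas our target is exogenous and stays Gaussian. Closer to our setting, Park and Sahai [12] approximate the optimal cost of a scalar plant with two noisy controllers. Their converse uses a multistage feedback version of state amplification [13], which is related to problem (4)–(5) below. We know of no earlier bound comparing linear and general policies in the model of [1].

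Our codes are assembled from known parts: Wyner–Ziv binning by a modulo operation [14], [15], quantization index modulation [16], and the cheap feedback correction of rare integer errors used by Gallager and Nakiboğlu [4]. Bounding control costs through relative entropy is also an established technique; see [17] and its references.

## III. Problem Statement

### A. System Model

As in [1], the state $x_t\in\mathbb R^d$ and the cost are

$$x_{t+1}=Ax_t+B_1v_t+B_2q_t+w_t,$$

$$J=\mathbb E\Big[\sum_{t=0}^{n-1}\big(z_t^\top Fz_t+v_t^\top G_1v_t+q_t^\top G_2q_t\big)+z_n^\top F_nz_n\Big],\qquad z_t=x_t-x_*.$$

The variables $x_0\sim\mathcal N(0,X_0)$, $x_*\sim\mathcal N(0,\Sigma_0)$ and $w_t\sim\mathcal N(0,W)$ are independent, with $\Sigma_0,W\succ0$. The cost matrices are positive semidefinite.

A *policy* chooses the leader's input $v_t$ as a Borel function of $(x_*,x_0,\dots,x_t)$ and the follower's input $q_t$ as a Borel function of $(x_0,\dots,x_t)$, both square integrable. It is *linear* if all these functions are affine. Both algorithms of [1] are linear for every power schedule. Independent randomization helps neither class, since one can condition on the seed.

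Put $B=[B_1\ B_2]$, $G=\operatorname{diag}(G_1,G_2)$, $\Phi_n=\bar D_n=F_n$, and

$$R_t=G+B^\top\Phi_{t+1}B,\qquad K_t=R_t^{-1}B^\top\Phi_{t+1}A,\qquad D_t=R_t^{-1}B^\top\bar D_{t+1},$$

$$\Phi_t=F+A^\top\Phi_{t+1}(A-BK_t),\qquad \bar D_t=F+(A-BK_t)^\top\bar D_{t+1}.$$

If both agents know $x_*$, the optimal joint input is $-K_tx_t+D_tx_*$, with cost $J^{\rm ex}$. Superscripts $l$ and $f$ on $K_t$ and $D_t$ select the leader's and follower's rows.

An *instance* is a choice of the above data with $n\ge2$, $r=\operatorname{rank}B_1\ge1$, $(A,B)$ controllable and every $R_t\succ0$. Let $J^*$ and $J^{\rm lin}$ be the infima of $J$ over all policies and over linear policies. Logarithms are natural unless a base is shown.

### B. An Equivalent Coding Problem

Choose $T\in\mathbb R^{r\times d}$ so that the rows of $TW^{1/2}$ form an orthonormal basis of the range of $W^{-1/2}B_1$. With $\bar B=TB_1$ and $R_t^l=G_1+B_1^\top\Phi_{t+1}B_1$, define

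$$H_t=\bar B(R_t^l)^{-1}B_1^\top\bar D_{t+1},\qquad \Gamma_t=\big(\bar B(R_t^l)^{-1}\bar B^\top\big)^{-1},\tag{1}$$

$$N_t=\bar D_{t+1}^\top\big[BR_t^{-1}B^\top-B_1(R_t^l)^{-1}B_1^\top\big]\bar D_{t+1},\qquad \lambda=\min_{0\le t\le n-2}\lambda_{\min}(\Gamma_t).\tag{2}$$

The number $\lambda$ is the least cost of one signal with unit signal-to-noise ratio. It is the natural unit here: in the stationary scalar case, the implicit channel capacity at control loss $V$ is $\frac12\log(1+V/\lambda)$ [2, Theorem 2]. We set

$$\Delta^*=(J^*-J^{\rm ex})/\lambda,\qquad \Delta^{\rm lin}=(J^{\rm lin}-J^{\rm ex})/\lambda.\tag{3}$$

Write $y^t=(y_0,\dots,y_{t-1})$. A *code* is a sequence of square-integrable signals $s_t=s_t(x_*,y^t)\in\mathbb R^r$ for the channel

$$y_t=H_tx_*+s_t+\bar w_t,\qquad 0\le t\le n-2,\tag{4}$$

where the $\bar w_t\sim\mathcal N(0,I_r)$ are independent of each other and of $x_*$. The code is linear if the signals are affine. With $\Sigma_t=\mathbb E\operatorname{Cov}(x_*\mid y^t)$, its cost is

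$$\Delta=\frac1\lambda\sum_{t=0}^{n-2}\mathbb E[s_t^\top\Gamma_ts_t]+\frac1\lambda\sum_{t=0}^{n-1}\operatorname{Tr}(N_t\Sigma_t).\tag{5}$$

**Lemma 1.** *Each $N_t$ is positive semidefinite. The infimum of (5) is $\Delta^*$ over all codes and $\Delta^{\rm lin}$ over linear codes.*

The proof is in Appendix A.

We call each coordinate of (4) a *use*, and the corresponding coordinate of $H_tx_*$ its *nominal part*. There are $\ell=r(n-1)$ uses. The *energy* of a code is $\sum_t\mathbb E|s_t|^2$, which is at most the first term of (5).

The *silent code* $s_t=0$ is linear. Its error covariances and cost are explicit:

$$\Sigma_t^0=\Big(\Sigma_0^{-1}+\sum_{i<t}H_i^\top H_i\Big)^{-1},\qquad \Delta^0=\frac1\lambda\sum_{t=0}^{n-1}\operatorname{Tr}(N_t\Sigma_t^0)\ge\Delta^{\rm lin}.$$

### C. Main Result

Let $f(L)$ be the infimum of $\Delta^*$ over all instances with $\Delta^{\rm lin}\ge L$. Let $f_{d,r,n}(L)$ be the same infimum with $d,r,n$ fixed, and put

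$$p=\begin{cases}\ell+1,&\ell<d,\\ \ell,&\ell\ge d.\end{cases}$$

**Theorem 1.** *(a) There is an absolute constant $C$ such that, for all $L\ge0$,*

$$\log(1+L)\le f(L)\le\log(1+L)+C.$$

*(b) For all $1\le r\le d$ and $n\ge2$, there is a constant $C_{d,r,n}$ such that, for all $L>11^p$,*

$$\tfrac1{11}L^{1/p}\le f_{d,r,n}(L)\le C_{d,r,n}L^{1/p}\log L.$$

The lower bounds follow from Theorems 2 and 3. The upper bound in (b) follows from Theorem 5 when $\ell\ge d$ and from Section VI-B when $\ell<d$. The upper bound in (a) follows from Theorem 7.

## IV. Lower Bounds for All Policies

We use the chain rule, data processing and the Gaussian maximum-entropy property [18]. For a nondegenerate Gaussian vector $\xi$ and any $Y$, these give

$$e^{2I(\xi;Y)}\ge\det\operatorname{Cov}(\xi)\big/\det\mathbb E\operatorname{Cov}(\xi\mid Y).\tag{6}$$

Also, $h(y^t\mid x_*)=\frac{rt}2\log(2\pi e)$ for every code, because $s_i$ is determined by $(x_*,y^i)$.

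### A. A Bound Independent of Dimension and Horizon

**Theorem 2.** *Every instance satisfies $\Delta^*\ge\log(1+\Delta^0)\ge\log(1+\Delta^{\rm lin})$.*

*Proof.* Fix a code with energy $E$. Let $\mathbb P$ and $\mathbb P^0$ be the laws of $(x_*,y^{n-1})$ under this code and under the silent code. Given $(x_*,y^t)$, the two laws of $y_t$ are Gaussians with identity covariance whose means differ by $s_t$. Hence $D(\mathbb P\|\mathbb P^0)=E/2$.

Let $\psi(x)=x-1-\log x$. By maximum entropy, a law of variance $v$ has divergence at least $\frac12\psi(v/v_0)$ from any Gaussian of variance $v_0$. Fix $t$ and $u\ne0$, and put $\xi=u^\top x_*$. Under $\mathbb P^0$, the law of $\xi$ given $y^t$ is Gaussian with variance $u^\top\Sigma_t^0u$. Data processing, the chain rule and convexity of $\psi$ give

$$E\ge2\,\mathbb E\,D\big(\mathbb P_{\xi|y^t}\,\|\,\mathbb P^0_{\xi|y^t}\big)\ge\psi\Big(\frac{u^\top\Sigma_tu}{u^\top\Sigma_t^0u}\Big).$$

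Let $\varrho$ be the minimum of this ratio over $t$ and $u$. Then $E\ge\psi(\varrho)$, and $\Sigma_t\succeq\varrho\Sigma_t^0$ for all $t$. By (5),

$$\Delta\ge\psi(\varrho)+\varrho\Delta^0\ge\log(1+\Delta^0),$$

since the middle expression is minimized at $\varrho=1/(1+\Delta^0)$. ∎

Thus the bound $J^*\ge J^{\rm ex}$ of [1] improves to $J^*\ge J^{\rm ex}+\lambda\log(1+\Delta^0)$, which can be evaluated without any optimization.

### B. A Bound for a Fixed Horizon

With few uses, energy buys less information. The next lemma compares a code with a silent observation at noise level $b$.

**Lemma 2.** *For any matrices $H_i$ in (4), any code, any $t\le n-1$ and any $b>0$,*

$$\Big(\Sigma_0^{-1}+\frac1b\sum_{i<t}H_i^\top H_i\Big)^{-1}\preceq\Sigma_t\prod_{i<t}\det\big((1+b)I+\mathbb E[s_is_i^\top]\big).$$

The proof is in Appendix B.

**Theorem 3.** *Every instance satisfies $\Delta^{\rm lin}\le(11\max\{1,\Delta^*\})^p$.*

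*Proof.* Take a code of cost at most $Q$, where $Q\ge1$. It suffices to show $\Delta^{\rm lin}\le(11Q)^p$. From (5),

$$\mathbb E[s_ts_t^\top]\preceq P_t:=Q\lambda\Gamma_t^{-1}\preceq QI,\qquad t\le n-2.$$

Lemma 2 with $b=1$ gives $\Sigma_t^0\preceq(3Q)^\ell\Sigma_t$. Hence $\Delta^0\le(3Q)^\ell Q$, which settles the case $\ell<d$.

Suppose $\ell\ge d$. Let $\eta\le Q$ be the smallest eigenvalue among all the $P_t$. Stack $H_0,\dots,H_{n-2}$ into $H\in\mathbb R^{\ell\times d}$, and take a polar decomposition $H\Sigma_0^{1/2}=OS$ with $O^\top O=I_d$ and $S\succeq0$. Consider the linear code whose stacked signal is

$$s'=\sqrt\eta\,O\Sigma_0^{-1/2}x_*.$$

It satisfies $\mathbb E[s'_ts_t'^\top]\preceq\eta I\preceq P_t$. Since $\eta\Gamma_t\preceq Q\lambda I$, its first term in (5) is at most $dQ$. Its total gain $H'=H+\sqrt\eta\,O\Sigma_0^{-1/2}$ satisfies

$$H'^\top H'=\Sigma_0^{-1/2}(S+\sqrt\eta I)^2\Sigma_0^{-1/2}\succeq\eta\Sigma_0^{-1}.\tag{7}$$

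Denote its error covariances by $\Sigma'_t$.

Now view the original code as a code for the gains $H'_t$, with signals $s_t-s_t'$. Their second-moment matrices are at most $4P_t$. For $t\le n-2$, Lemma 2 with $b=1$ gives $\Sigma'_t\preceq(6Q)^{\ell-1}\Sigma_t$.

For $t=n-1$, take $b=1+\eta$. By (7),

$$\Sigma_0^{-1}+\frac1bH'^\top H'\preceq\frac2b\big(\Sigma_0^{-1}+H'^\top H'\big)=\frac2b(\Sigma'_{n-1})^{-1}.$$

The matrices $(1+b)I+4P_i$ have $\ell$ eigenvalues in total. Each is at most $7Q$, and one equals $2+5\eta\le5b$. Lemma 2 therefore gives $\Sigma'_{n-1}\preceq10(7Q)^{\ell-1}\Sigma_{n-1}$. Altogether, using $d\le\ell$,

$$\Delta^{\rm lin}\le dQ+10(7Q)^{\ell-1}Q\le(11Q)^\ell.\qquad∎$$

## V. Fully Actuated Leader

We begin with *scalar instances*, meaning that the state and both inputs are scalar, $B_1,B_2\ne0$ and $G_1,G_2>0$. Rescale the state so that $W=1$, take $T=1$, and put

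$$\bar G=\big(B_1^2/G_1+B_2^2/G_2\big)^{-1},\qquad \kappa=G_1/B_1^2-\bar G>0,\qquad \rho_t=\bar G+\Phi_{t+1}.$$

Then $BR_t^{-1}B^\top=1/\rho_t$ and $A-BK_t=A\bar G/\rho_t$. The *feedforward gain* is $c_t=BD_t=\bar D_{t+1}/\rho_t$, and (1)–(2) become

$$\Gamma_t=\rho_t+\kappa,\qquad H_t=\frac{\rho_tc_t}{\rho_t+\kappa},\qquad N_t=\frac{\kappa\rho_tc_t^2}{\rho_t+\kappa}.\tag{8}$$

### A. When the Linear Scheme Is Optimal

Write $\hat x_t=\mathbb E[x_*\mid y^t]$ and $e_t=x_*-\hat x_t$.

**Theorem 4.** *Suppose a scalar instance has $|c_1|\ge\dots\ge|c_{n-1}|$. Then there are real constants $\beta_t$ for which*

$$v_t=-K_t^lx_t+D_t^l\hat x_t+\beta_te_t,\qquad q_t=-K_t^fx_t+D_t^f\hat x_t$$

*is optimal among all policies.*

This is Algorithm 1 of [1], with zero power and either sign allowed at each step. The hypothesis is vacuous for $n=2$. It also holds at every horizon if $A=1$ and $F_n\le F$, since then $\bar D_t=\Phi_t$ is nonincreasing in $t$.

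*Proof.* Allow a last signal $s_{n-1}$ with weight $\Gamma_{n-1}$, which does not change the infimum. Given a code, let $\tilde s_t$ be $H_tx_*+s_t$ minus its conditional mean given $y^t$, and let $P_t=\mathbb E\tilde s_t^2$. Then $\mathbb Es_t^2\ge\mathbb E(\tilde s_t-H_te_t)^2$, so (8) gives

$$\Gamma_t\mathbb Es_t^2+N_t\Sigma_t\ge\rho_t\mathbb E(\tilde s_t-c_te_t)^2+\kappa P_t\ge\rho_t\big(|c_t|\sqrt{\Sigma_t}-\sqrt{P_t}\big)^2+\kappa P_t.$$

Put $j_t=\Sigma_0^{-1}\prod_{i<t}(1+P_i)$ and $\theta_t=P_tj_t$, so that $j_{t+1}=j_t+\theta_t$. Since $I(x_*;y_i\mid y^i)\le\frac12\log(1+P_i)$, inequality (6) gives $\Sigma_t\ge1/j_t$, with equality at $t=0$. Hence

$$\lambda\Delta\ge\Psi:=\sum_{t=0}^{n-1}\frac{\phi_t(\theta_t)}{j_t},\qquad \phi_t(\theta)=\rho_t\big(|c_t|-\sqrt\theta\big)_+^2+\kappa\theta,$$

where the positive part is omitted for $t=0$. The function $\Psi$ is continuous in $(P_t)$ and at least $\kappa\sum_tP_t$, so it has a minimizer.

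We claim that a minimizer has $\theta_t\le c_t^2$ for all $t\ge1$. Otherwise, let $t\ge1$ be the last index with $\theta_t>c_t^2$. If $t=n-1$, lowering $\theta_t$ lowers $\Psi$. So $t<n-1$ and $\theta_{t+1}\le c_{t+1}^2$. Raising $\theta_{t+1}$ to $c_{t+1}^2$ does not increase any later term, so minimality implies

$$\phi_{t+1}(\theta_{t+1})\le\kappa c_{t+1}^2\le\kappa c_t^2<\kappa\theta_t.$$

Move a small amount $\epsilon>0$ from $\theta_t$ to $\theta_{t+1}$. Among the $j_i$, only $j_{t+1}$ changes. The value $\phi_t$ falls by $\kappa\epsilon$, and $\phi_{t+1}$ rises by at most $\kappa\epsilon$. So $\Psi$ changes by at most

$$\frac{\epsilon}{j_{t+1}}\Big(\frac{\phi_{t+1}(\theta_{t+1})}{j_{t+1}}-\frac{\kappa\theta_t}{j_t}\Big)+O(\epsilon^2)<0,$$

which contradicts minimality.

At the minimizer, use $s_t=(\pm\sqrt{\theta_t}-H_t)e_t$, taking the sign of $c_t$. This linear code has $\Sigma_t=1/j_t$. By the claim, the positive parts have no effect, so $\lambda\Delta=\min\Psi$. The corresponding policy in Appendix A has the stated form, with $\beta_t=\pm\sqrt{\theta_t}/B_1$. ∎

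### B. When Linear Signaling Fails

If the gain grows quickly, one late use has a very large nominal part. Such a use makes earlier linear signals nearly worthless.

**Lemma 3.** *Consider a linear code of energy at most $L$. Let $y=\zeta+s+w$ be a use at time $t$ with nominal part $\zeta\sim\mathcal N(0,a)$. Let $Y$ collect the outputs of the $m$ other uses at times up to $t$, and suppose that their nominal parts have variance at most $1$. Let $V$ be a linear function of $x_*$ independent of $\zeta$. If $a\ge16(L+1)(2L+3)^m$, then*

$$\operatorname{Var}(\zeta\mid Y,y,V)\ge\tfrac12.$$

The proof is in Appendix C. The following construction covers every input rank, including the fully actuated case $r=d$.

**Theorem 5.** *For all $1\le r\le d$, $n\ge2$ and integers $M\ge4$, there is an instance with these $d,r,n$ such that*

$$\Delta^{\rm lin}\ge M^{2\ell}/2,\qquad \Delta^*\le C_\ell M^2\log M,$$

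*where $C_\ell$ depends only on $\ell$.*

*Proof.* Let $L=M^{2\ell}$ and $a\ge16(L+1)(2L+3)^{\ell-1}$. Take the scalar instance

$$A=a,\quad B_1=B_2=W=1,\quad F=0,\quad F_n=1-a^{-2},\quad G_1=\frac{1+L}{a^2},\quad G_2=\frac{1+1/L}{a^2}.\tag{9}$$

Here $\bar G=a^{-2}$, $\kappa=L/a^2$, $\Phi_t=F_n$, $\rho_t=1$ and $A-BK_t=1/a$. By (8),

$$\Gamma_t=\lambda=1+\kappa,\qquad H_{t+1}=aH_t,\qquad N_t/\lambda=\kappa H_t^2.$$

Choose $\Sigma_0$ so that $\zeta=H_{n-2}x_*$ has variance $a$.

Append $d-1$ decoupled coordinates with zero dynamics, unit noise, independent targets and no state cost. The leader drives $r-1$ of them with unit gain and input weight $1+\kappa$. The follower drives the rest with unit gain and weight. Then $\Gamma_t=\lambda I_r$. One use at time $n-2$ has nominal part $\zeta$; call its output $y$. The other $\ell-1$ uses have nominal variance at most $1$.

In the second sum of (5), the terms with $t\le n-2$ contribute at most $2\kappa a\le1$. Thus $\Delta$ equals

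$$\text{energy}+L\,\mathbb E\operatorname{Var}(\zeta\mid y^{n-1})$$

plus a term in $[0,1]$. A linear code either has energy above $L$ or is covered by Lemma 3. Hence $\Delta^{\rm lin}\ge L/2$.

If $\ell=1$, the silent code gives $\Delta^*\le L+1$, as required. Otherwise put $g=2\sqrt{\log L}$ and $\delta=4gM^{1-\ell}\le g$. The leader writes $\lfloor\zeta/\delta\rfloor\bmod M^{\ell-1}$ in base $M$. In each of the other $\ell-1$ uses, it replaces the nominal part by $2g$ times one digit. It sends no signal in $y=\zeta+w$. The energy is at most $\ell(8g^2M^2+2)$.

The follower decodes the digits by rounding, obtaining a residue $k$. It takes $\hat\zeta$ to be the point of $\delta k+4g\mathbb Z$ nearest to $y$. Suppose all $\ell$ noises have magnitude below $g$. Then the digits are correct, and $y$ is at distance less than $2g$ from $\delta\lfloor\zeta/\delta\rfloor$, so $|\zeta-\hat\zeta|\le\delta$.

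The complementary event has probability at most $\ell e^{-g^2/2}=\ell/L^2$, and $|\zeta-\hat\zeta|\le|w|+2g$ always holds. By Cauchy–Schwarz,

$$L\,\mathbb E(\zeta-\hat\zeta)^2\le16g^2M^2+O(g^2\sqrt\ell).$$

Since $g^2=8\ell\log M$, the bound on $\Delta^*$ follows. ∎

**Corollary 1.** *There is a sequence of scalar instances with $n=3$ along which $J^*/J^{\rm ex}\to1$ and $J^{\rm lin}/J^{\rm ex}\to\infty$.*

*Proof.* In (9) with $n=3$, the variable $x_t-a^{t-3}x_*$ obeys the plant equation and equals $z_3$ at $t=3$. Therefore $J^{\rm ex}=F_n(X_0+a^{-6}\Sigma_0+3)$. Here $\Sigma_0=O(a^3)$ and $1\le\lambda\le2$. The excess costs do not depend on $X_0$, so we may take $X_0=M^3$ and let $M\to\infty$. ∎

By Theorem 4, three steps is the shortest horizon at which a scalar instance can have any gap.

## VI. Under-actuated Leader

The instances of Theorem 5 have a very large pole. With an under-actuated leader, a gap can appear on a fixed plant.

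### A. The Small-Noise Exponent of a Fixed Plant

Fix any instance and replace $\Sigma_0$ by $\sigma^2\Sigma_0$. For the costs (3), this is equivalent to dividing $W$ by $\sigma^2$. The term $t=0$ in the second sum of (5) is the same for all codes. Let $\mathcal E^*$ and $\mathcal E^{\rm lin}$ be $\Delta^*$ and $\Delta^{\rm lin}$ with that term subtracted.

Define spaces of row vectors by $\mathcal V_0=\{0\}$ and, for $1\le t\le n-1$,

$$\mathcal U_t=\mathcal V_{t-1}+\operatorname{row}(H_{t-1}),\qquad \mathcal V_t=\mathcal U_t+\operatorname{row}(N_t).$$

Put

$$k_t=\sum_{i=1}^t(\dim\mathcal V_i-\dim\mathcal U_i),\qquad \gamma=\max_{1\le t\le n-1}\frac{k_t}{k_t+rt}.$$

The integer $k_t$ counts the directions of the target that the follower needs by time $t$ and that the nominal parts do not reveal in time.

**Theorem 6.** *There are constants $c,C>0$, depending on the instance, such that for all large $\sigma$,*

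$$c\sigma^{2\gamma}\le1+\mathcal E^*\le C\sigma^{2\gamma}\log\sigma.$$

*If $\dim\mathcal V_t>rt$ for some $t$, then also $\mathcal E^{\rm lin}\ge c\sigma^2$.*

The last condition holds, for example, when $H_0$ has rank $r$ and some row of $N_1$ lies outside $\operatorname{row}(H_0)$.

*Proof.* Constants may change from line to line. Take a code whose cost after the subtraction is $Q-1$. The output $y_i$ estimates $H_ix_*$ with mean squared error at most $CQ$. Also, $\operatorname{Tr}(N_i\Sigma_t)\le\operatorname{Tr}(N_i\Sigma_i)\le\lambda Q$ for $1\le i\le t$. The rows of these matrices span $\mathcal V_t$, so

$$u\Sigma_tu^\top\le CQ|u|^2\qquad\text{for all }u\in\mathcal V_t.\tag{10}$$

*Linear codes.* If $\dim\mathcal V_t>rt$, some unit vector $u\in\mathcal V_t$ makes $ux_*$ uncorrelated with all $rt$ coordinates of $y^t$. For a linear code, $ux_*$ is then independent of $y^t$. Now (10) gives $Q\ge c\sigma^2$.

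*Arbitrary codes.* We may assume $Q\le\sigma^2$. Let $\mu_i=\dim\mathcal U_{i+1}-\dim\mathcal V_i$. The subspace $\{z\in\mathbb R^r:z^\top H_i\in\mathcal V_i\}$ has dimension $r-\mu_i$. Choose an orthonormal basis adapted to it. By (10), $r-\mu_i$ coordinates of $y_i$ can be predicted from $y^i$ with mean squared error at most $CQ$. The others have second moment at most $C\sigma^2$.

Maximum entropy now gives the upper bound below, while (6) and (10) give the lower bound:

$$c(\sigma^2/Q)^{\dim\mathcal V_t}\le e^{2I(x_*;y^t)}\le CQ^{rt}(\sigma^2/Q)^{\sum_{i<t}\mu_i}.$$

Since $\dim\mathcal V_t=k_t+\sum_{i<t}\mu_i$, we obtain $\sigma^{2k_t}\le CQ^{k_t+rt}$ for every $t$. Hence $Q\ge c\sigma^{2\gamma}$.

*A matching code.* Choose rows $u_j$, $k_{t-1}<j\le k_t$, that complete $\mathcal U_t$ to $\mathcal V_t$, scaled so that $\operatorname{Var}(u_jx_*)=\sigma^2$. Put

$$g^2=8\log\sigma,\qquad b=\lfloor(1-\gamma)\log_2\sigma\rfloor,\qquad \beta=\lceil\gamma\log_2\sigma\rceil.$$

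Clip each $u_jx_*$ to $[-g\sigma,g\sigma]$ and quantize it uniformly with $b$ bits. Send these bits in order, $\beta$ per use. To send an integer $m<2^\beta$, move the nominal part to the nearest point of $2g(m+2^\beta\mathbb Z)$. Each scalar signal has magnitude at most $2g\sigma^\gamma$. Since $k_tb\le rt\beta$, the first $k_t$ values have been sent before time $t$.

The follower decodes by rounding, and estimates $H_ix_*$ by $y_i$. The probability of any clipping or decoding error is at most $Ce^{-g^2/2}=C\sigma^{-4}$. Off this event, each quantization error is at most $2g\sigma^\gamma$. By Cauchy–Schwarz, the event itself contributes $O(g^2)$ to the mean squared errors. Thus (10) holds with $Q=g^2\sigma^{2\gamma}$, and the cost after the subtraction is $O(\sigma^{2\gamma}\log\sigma)$. ∎

### B. A Cyclic Shift Register

Suppose $d>\ell$. Take $W=I$, $G=I$ and $F=0$. Split the first $\ell$ coordinates into blocks $0,\dots,n-2$ of size $r$. The matrix $A$ moves block $j$ to block $j+1$ modulo $n-1$, and the leader's input is added to block $0$. The remaining coordinates obey $x_{t+1}=q_t+w_t$. The diagonal matrix $F_n$ has weight $1$ on block $0$ and on coordinate $\ell+1$, weight $\frac12$ on the other blocks, and weight $0$ elsewhere.

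The block written at time $t\le n-2$ ends in position $n-1-t$ modulo $n-1$, and these positions are distinct. Up to a constant, its cost-to-go is half its squared distance from the corresponding target block. For $t\ge1$, this is because the block is never rewritten. For $t=0$, it is rewritten once, at the last step, and $\min_v(|v|^2+|e+v|^2)=|e|^2/2$.

Hence, for $t\le n-2$, we have $\Gamma_t=\frac32I$, and $H_tx_*$ is one third of that target block. The follower affects the state cost only at the last step. So $N_t=0$ for $t\le n-2$, and the only nonzero entry of $N_{n-1}$ is $\frac12$, in position $(\ell+1,\ell+1)$. Problem (4)–(5) becomes

$$y_t=\zeta_t+s_t+\bar w_t,\qquad \Delta=\text{energy}+\mathbb E\operatorname{Var}(\xi\mid y^{n-1}),\tag{11}$$

where $\xi$ is coordinate $\ell+1$ of $x_*/\sqrt3$. By choosing $\Sigma_0$, we can give $(\zeta_0,\dots,\zeta_{n-2},\xi)$ any nondegenerate centered Gaussian law.

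For this plant, $\gamma=1/(\ell+1)$ and $\dim\mathcal V_{n-1}=\ell+1$. Theorem 6 gives $\Delta^{\rm lin}\ge c\sigma^2$ and $\Delta^*\le C\sigma^{2/(\ell+1)}\log\sigma$. This finishes the proof of Theorem 1(b).

### C. Attaining the Logarithmic Bound

The code of Theorem 5 loses a logarithmic factor through its guard distance $g$. We now avoid that loss by permitting errors and correcting them afterward. The corrections travel on uses that linear codes cannot exploit.

**Theorem 7.** *There is an absolute constant $C$ such that, for every $L\ge36$, some instance with $r=1$ and $d=n=O(\log^2L)$ has*

$$\Delta^{\rm lin}\ge L/9,\qquad \Delta^*\le\log L+C.$$

*Proof.* Let $m=\lceil\log^2L\rceil$ and $k=\lceil\log_2L\rceil$. Use (11) with $r=1$ and $n-1=m+1+k$. The nominal parts are independent and occur in this order:

- $m$ parts of variance $1/m$;
- one part $\zeta$ of variance $a=16(L+1)(2L+3)^m$;
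- $k$ parts $V=(V_0,\dots,V_{k-1})$ of variance $a'$, to be chosen large.

Set $\xi=\sqrt L\,\zeta+\nu$, where $\nu$ is an independent standard Gaussian. Write $\|\cdot\|$ for the $L^2$ norm.

*Linear codes.* We may assume that the energy is at most $L$. Let $Z$ be the first $m+1$ outputs, and write the last $k$ outputs as $V+s'+w'$. Every affine estimate of $\zeta$ has the form

$$\hat\zeta=\chi(Z)+u^\top(V+s'+w')$$

with $\chi$ affine. Suppose $\|\zeta-\hat\zeta\|\le\frac12$.

Let $e=\zeta-\mathbb E[\zeta\mid Z,V]$. Lemma 3 gives $\|e\|^2\ge\frac12$, and $e$ is orthogonal to $\chi(Z)$, $V$ and $w'$. Therefore

$$\tfrac12\|e\|\ge\mathbb E[e(\zeta-\hat\zeta)]\ge\|e\|^2-\|e\|\,|u|\sqrt L,$$

so $|u|\ge1/(5\sqrt L)$.

On the other hand, $I(V;Z)\le I(x_*;Z)\le\frac{m+1}2\log(2a+2L+1)$. By (6), $\|\chi(Z)+u^\top V\|\ge c|u|\sqrt{a'}$, where $c>0$ depends only on $L$. Thus

$$\|\zeta-\hat\zeta\|\ge|u|\big(c\sqrt{a'}-\sqrt L-1\big)-\sqrt a.$$

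For $a'$ large enough in terms of $L$, this exceeds $\frac12$, a contradiction. Every affine estimate of $\xi$ therefore has error norm at least $\sqrt L/2-1\ge\sqrt L/3$. Conditional means are affine under a linear code, so $\Delta^{\rm lin}\ge L/9$.

*A nonlinear code: the fractional part.* Write $\zeta=j+U$, where $j$ is the nearest integer. Then $\mathbb EU=0$ and $\mathbb EU^2\le\frac14$. In each of the first $m$ uses, the leader cancels the nominal part and sends the current linear estimation error of $U$, scaled to power $P=L^{1/m}-1$.

This is the Elias scheme. Each use divides the mean squared error by $1+P$, whatever the law of $U$. The follower obtains $\hat U$ with $\mathbb E(U-\hat U)^2\le1/(4L)$. The cancelled parts are independent of the Elias signals. Since $e^x-1\le x+x^2$ on $[0,1]$, the energy is

$$1+mP\le\log L+2.$$

*The integer part.* In the next use the leader is silent, and the follower rounds $\zeta+w$ to an integer $j_0$. The last $k$ uses update it to $j_1,\dots,j_k$. By feedback, the leader knows $\varepsilon_i=j-j_i$. Put

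$$\varphi_i=\mathbb E\big[4^{|\varepsilon_i|}\mathbf 1\{\varepsilon_i\ne0\}\big].$$

Since $|\varepsilon_0|\le|w|+1$, we have $\varphi_0\le8e^{(\log4)^2/2}<32$.

For $0\le i<k$, let $g_i=\sqrt{2(i+5)}$ and $\tau_i=8g_i2^{i/3}$. The use with nominal part $V_i$ proceeds as follows.

- If $\varepsilon_i\ne0$, the leader moves $V_i$ to the nearest point of $\operatorname{sgn}(\varepsilon_i)g_i+\tau_i\mathbb Z$.
- If $\varepsilon_i=0$, it moves $V_i$ to the nearest point at distance at least $3g_i$ from $\tau_i\mathbb Z$.
- The follower reduces the output modulo $\tau_i$ into $[-\tau_i/2,\tau_i/2)$. It adds $1$ to $j_i$ if the result lies in $[0,2g_i)$, subtracts $1$ if it lies in $[-2g_i,0)$, and otherwise keeps $j_i$.

If the noise has magnitude below $g_i$, the follower adds $\operatorname{sgn}(\varepsilon_i)$. The opposite event is independent of $\varepsilon_i$, has probability at most $e^{-g_i^2/2}\le2^{-i-5}$, and increases $|\varepsilon_i|$ by at most one. Hence

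$$\varphi_{i+1}\le\varphi_i/4+2^{-i-3}(\varphi_i+1).$$

Induction gives $\varphi_i\le32\cdot2^{-i}$. In particular, $\Pr(\varepsilon_i\ne0)\le8\cdot2^{-i}$ and $\mathbb E\varepsilon_k^2\le32/L$.

As $a'\to\infty$, the law of $V_i$ modulo $\tau_i$ tends to the uniform law. Enlarge $a'$ so that, for all $i<k$, $V_i$ lies within $3g_i$ of $\tau_i\mathbb Z$ with probability at most $7g_i/\tau_i$. The energy of correction $i$ is then at most

$$8\cdot2^{-i}\,\frac{\tau_i^2}4+9g_i^2\,\frac{7g_i}{\tau_i}\le272(i+5)2^{-i/3}.$$

The sum of these terms is bounded by an absolute constant. Finally, $\sqrt L(j_k+\hat U)$ estimates $\xi$ with mean squared error at most $1+2(32+\frac14)<66$. Adding the three contributions gives $\Delta^*\le\log L+C$. ∎

Applying Theorem 7 with $\max\{36,9L\}$ in place of $L$ finishes the proof of Theorem 1(a).

## VII. Conclusion and Future Work

Nonlinear policies can reduce the normalized excess cost of linear implicit communication to about its logarithm, and no further. At a fixed dimension, input rank and horizon, they can reduce it to about its $p$-th root. The gain has two sources. An under-actuated leader can pack several directions of the target into one use, and even a fully actuated leader can avoid sending what its later inputs will reveal anyway.

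These are worst-case statements, and the instances of Theorems 5 and 7 use widely separated scales. They do not conflict with the good numerical performance reported in [1]. Three questions remain open: the exact logarithmic factor in Theorem 1(b), a necessary and sufficient form of Theorem 4, and the corresponding bounds when the agents observe the state through different noises.

## Appendix

### A. Proof of Lemma 1

Write $|u|_R^2=u^\top Ru$ and $u_t=(v_t,q_t)$. Completing the square in the Riccati recursion gives, for every policy,

$$J-J^{\rm ex}=\sum_{t=0}^{n-1}\mathbb E|u_t+K_tx_t-D_tx_*|_{R_t}^2.$$

Let $R_t^f\succ0$ be the Schur complement of $R_t^l$ in $R_t$. For $u=(v,q)$,

$$|u|_{R_t}^2=|(R_tu)^l|_{(R_t^l)^{-1}}^2+|q|_{R_t^f}^2,$$

where $(R_tu)^l$ is the leader's block. Applying this to $u=D_tx$ for all $x$ shows that $N_t=D_t^{f\top}R_t^fD_t^f\succeq0$. Applying it to the summands above gives

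$$J-J^{\rm ex}=\sum_{t=0}^{n-1}\mathbb E\Big[|v_t-\bar v_t|_{R_t^l}^2+|q_t+K_t^fx_t-D_t^fx_*|_{R_t^f}^2\Big],\tag{12}$$

where

$$\bar v_t=(R_t^l)^{-1}B_1^\top\big[\bar D_{t+1}x_*-\Phi_{t+1}(Ax_t+B_2q_t)\big].$$

Put $s_t=\bar B(v_t-\bar v_t)$ and $\bar w_t=Tw_t$. Both agents can compute

$$y_t=T(x_{t+1}-Ax_t-B_2q_t)+\bar B(R_t^l)^{-1}B_1^\top\Phi_{t+1}(Ax_t+B_2q_t),$$

which satisfies (4).

Let $\omega$ consist of $x_0$ and the components of all the $W^{-1/2}w_t$ orthogonal to the range of $W^{-1/2}B_1$. It is independent of $x_*$ and the $\bar w_t$. For fixed $\omega$, induction shows that $x_0,\dots,x_t$ are functions of $y^t$, and these functions are affine if the policy is linear. So, for almost every $\omega$, the signals $s_t$ form a code, which is linear if the policy is.

Given $\omega$, the first term in (12) is at least $s_t^\top\Gamma_ts_t$, because this is the minimum of $|v|^2_{R_t^l}$ subject to $\bar Bv=s_t$. The second has mean at least $\operatorname{Tr}(N_t\Sigma_t)$, because $q_t+K_t^fx_t$ is a function of $y^t$. Averaging over $\omega$ shows that no policy beats the infimum over the corresponding class of codes.

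Conversely, given a code, set $s_{n-1}=0$ and

$$q_t=-K_t^fx_t+D_t^f\mathbb E[x_*\mid y^t],\qquad v_t=\bar v_t+(R_t^l)^{-1}\bar B^\top\Gamma_ts_t.$$

This policy attains equality in both bounds, and it is linear if the code is. ∎

### B. Proof of Lemma 2

Let $o_i=H_ix_*+\sqrt b\,w_i'$, where the $w_i'$ are new independent standard Gaussian vectors. The left side of the claimed inequality is $\operatorname{Cov}(x_*\mid o^t)$. The three terms of $y_i-o_i=s_i+\bar w_i-\sqrt b\,w_i'$ are independent. Therefore

$$I(x_*;y^t\mid o^t)\le\sum_{i<t}\big[h(y_i-o_i)-h(\bar w_i)\big]\le\tfrac12\log\Pi,$$

where $\Pi$ is the product in the statement. For $\xi=u^\top x_*$ with $u\neq0$,

$$u^\top\Sigma_tu\ge\frac{e^{2h(\xi\mid y^t,o^t)}}{2\pi e}=\operatorname{Var}(\xi\mid o^t)\,e^{-2I(\xi;y^t\mid o^t)}\ge\frac{\operatorname{Var}(\xi\mid o^t)}\Pi.\qquad∎$$

### C. Proof of Lemma 3

Each coordinate of $Y$ has variance at most $2L+3$, and $h(Y\mid x_*)=\frac m2\log(2\pi e)$. Since $V$ is independent of $\zeta$,

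$$I(\zeta;Y,V)=I(\zeta;Y\mid V)\le I(x_*;Y)\le\tfrac m2\log(2L+3).$$

By (6), $v:=\operatorname{Var}(\zeta\mid Y,V)\ge16(L+1)$.

All variables are jointly Gaussian. Given $(Y,V)$, we can therefore write $s=\alpha\zeta+s^\perp$, with $\alpha$ constant and $s^\perp$ conditionally independent of $\zeta$. Then $\alpha^2v\le\mathbb Es^2\le L$, so $|\alpha|\le\frac14$. The noise $w$ is independent of $(\zeta,s,Y,V)$. Hence $y$ observes $(1+\alpha)\zeta$ in conditionally independent noise of variance at least $1$, and

$$\frac1{\operatorname{Var}(\zeta\mid Y,y,V)}\le\frac1v+(1+\alpha)^2\le\frac1{16}+\frac{25}{16}<2.\qquad∎$$
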